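# Robust Shattering Determines the Label Complexity of Agnostic Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled data is widely used to train classifiers that resist test-time attacks, but it was not known how many labels are needed to match the best robust classifier in a class. The existing lower bound scales with the robust shattering dimension $k$, while existing upper bounds involve dimensions that can be arbitrarily larger. In this paper, we show that $O((k+\log(1/\delta))/\varepsilon^2)$ labels suffice for excess robust error $\varepsilon$, for every binary class and every adversary, once the input distribution is known up to a constant factor. The bound is optimal for every class when that factor is two. For an exactly known input distribution, the label complexity lies between $k/\varepsilon$ and $k/\varepsilon^2$, and both rates occur. If the robust loss class has finite VC dimension, an unlabeled sample nearly linear in that dimension can replace knowledge of the distribution. Finite VC dimension of the hypothesis class alone is not enough for this. Our main tool is a covering theorem for independent sets of the conflict graph, proved by combining linear programming duality with boosting.

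## 1 Introduction

A classifier facing a test-time adversary must label every allowed perturbation of its input correctly. Learning such a classifier can take much more data than ordinary learning (Schmidt et al., 2018), and in practice much of this data can be unlabeled (Carmon et al., 2019). Attias et al. (2022) studied how many labels remain necessary. They characterized the realizable case, and showed that the same dimension suffices for error $3\eta+\varepsilon$, where $\eta$ is the best robust error in the class.

The usual agnostic goal is error $\eta+\varepsilon$. For this goal, Attias et al. gave a lower bound in terms of the *robust shattering dimension* of Montasser et al. (2019), but no upper bound in terms of it. The best available upper bounds ignore unlabeled data. They depend on the VC dimension (Hanneke & Shaeiri, 2026) or on the global one-inclusion dimension (Montasser et al., 2022). This leaves the following question:

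*Given enough unlabeled data, does the robust shattering dimension determine the number of labels needed to compete with the best robust classifier in a class?*

We prove that it does, and we give conditions under which "enough" can and cannot be bounded independently of the distribution.

We work with the conflict graph, which joins two labeled examples when no classifier can be robustly correct on both. Each hypothesis defines an independent set, and the robust shattering dimension counts how many edges these sets shatter. This makes it easy to learn which endpoint to favor on a fixed distribution of edges. The obstacle is that a vertex lies on many edges, so these decisions need not come from any classifier.

We use an optimal fractional matching to choose the edges. Under this choice, deciding the edges separately does no better than one soft classifier. Boosting then turns the decisions on edges into an independent set that nearly contains the target.

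### 1.1 Summary of Contributions

**An upper bound on labels for every class and adversary:** For two classes, we show that $O((k+\log(1/\delta))/\varepsilon^2)$ labels suffice, with no further logarithmic factors (Theorem 2). The result extends to any finite label set and to unlabeled data from a shifted distribution. If the robust loss class has VC dimension $L$, then $\tilde O(L/\varepsilon)$ unlabeled points are enough (Theorem 3).

**A covering theorem for conflict graphs:** For any measure on the vertices, we construct a random independent set that contains all but mass $\beta$ of any given hypothesis's set with probability $\exp(-O(k\log^2(1/\beta)))$ (Theorem 1).

**Lower bounds and the role of unlabeled data:** We show that the upper bound is tight for every class when the input distribution is known within a factor of two. We also find the range of possible rates when it is known exactly (Theorem 4). Finally, we show that the assumption on $L$ cannot be replaced by finite VC dimension of the hypothesis class (Theorem 5).

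## 2 Upper Bounds on Label Complexity

In this section, we reduce robust learning to a covering problem on the conflict graph and derive our upper bounds. The covers are constructed in Section 3.

### 2.1 Problem formulation

Inputs lie in a space $\mathcal X$ with a countably generated $\sigma$-algebra. Labels lie in a set $\mathcal Y$ of finite size $K\ge2$. Labeled examples follow an unknown distribution $P$ with input marginal $P_X$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is a hypothesis class.

**Test-time adversary:** The adversary may replace $x$ by any point of a known set $U(x)\ni x$. A classifier $f$ is robustly correct on
$$G_f=\{(x,y): f(\tilde x)=y\text{ for all }\tilde x\in U(x)\},$$
and its robust error is $R(f)=1-P(G_f)$. We assume that $G_h$ is measurable for $h\in\mathcal H$, and use inner measure for other classifiers. Let $\eta=\inf_{h\in\mathcal H}R(h)$.

**Unlabeled data:** Unlabeled inputs come from a distribution $Q$ with $P_X\le\kappa Q$, for a known $\kappa\ge1$. Ordinary semi-supervised learning is the case $\kappa=1$. Until Section 2.3, the learner is given $Q$ itself.

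**Problem statement:** Let $n_\kappa(\varepsilon,\delta)$ be the least $n$ for which some learner, given $Q$ and $n$ independent examples from $P$, returns $f$ with $R(f)\le\eta+\varepsilon$ with probability at least $1-\delta$, for all such pairs $(P,Q)$. Learners may be randomized and improper. We seek $n_\kappa(\varepsilon,\delta)$ for $\varepsilon,\delta\in(0,1/2)$.

### 2.2 Learning from one-sided covers

**Conflict graph:** We use the conflict graph of Bhagoji et al. (2021), with all of $\mathcal X\times\mathcal Y$ as its vertex set. Vertices $(x,y)$ and $(x',y')$ are adjacent if $y\ne y'$ and $U(x)\cap U(x')\ne\varnothing$.

**Lemma 1 (Feasible sets).** *Every $G_f$ is independent. Every independent set $C$ is contained in $G_{f_C}$ for some classifier $f_C$.*

*Proof.* Adjacent vertices of $G_f$ would force two values of $f$ at one point. Conversely, set $f_C(\tilde x)=y$ whenever $\tilde x\in U(x)$ for some $(x,y)\in C$, and define $f_C$ arbitrarily elsewhere. This is well defined because $C$ is independent. ∎

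**Definition 1.** A family of independent sets *shatters* edges $e_1,\dots,e_k$ if, for every choice of one endpoint from each edge, some member contains all the chosen endpoints. The *robust shattering dimension* $\mathrm{RS}$ is the largest number of edges shattered by $\{G_h:h\in\mathcal H\}$.

For $K=2$, this is the dimension of Montasser et al. (2019). It is at most $\mathrm{VC}(\mathcal H)$, since one common perturbation from each shattered edge gives a shattered set of points. For the upper bounds, we fix an integer $k\ge\max\{1,\mathrm{RS}\}$ and write
$$\Lambda(\beta)=17k\,\lceil32\ln(4/\beta)\rceil^2 .$$

**Theorem 1 (One-sided covers).** *Let $\nu$ be a probability measure on $\mathcal X\times\mathcal Y$ and let $\beta\in(0,1/2]$. There is a random measurable independent set $C$, taking countably many values, such that for every $h\in\mathcal H$,*
$$\Pr[\nu(G_h\setminus C)\le4\beta]\ge e^{-\Lambda(\beta)}.$$

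The cover is one-sided because $C$ may have large mass outside $G_h$. This prevents a direct use of chaining. However, such mass is also a gain in accuracy, and we show that the gain pays for the extra variance.

Let $J\ge1$, $\tau=4^{-J}$ and $\lambda_i=2^i\tau$, so that $\lambda_i\le1/2$ for $i\le J$. Given lists $\mathcal C_1,\dots,\mathcal C_J$ of measurable sets, a *chain* is a sequence $(C_1,\dots,C_j)$ with $1\le j\le J$ and $C_i\in\mathcal C_i$. Put $C_0=\varnothing$, and let $\hat P$ be the empirical distribution of the labeled sample. The *score* of the chain is
$$\hat P(C_j)-\sum_{i=1}^j\lambda_i\,\hat P(C_i\triangle C_{i-1}).$$
Let $\hat C$ be the last set of a chain of highest score.

**Lemma 2 (Selection).** *Let $a\ge1$ and $n\ge a/\tau^2$. Suppose that the lists are fixed before the sample is drawn and that $|\mathcal C_i|\le e^{ai^2}$. Let $G$ be a measurable set such that each $\mathcal C_i$ contains a set $C_i^*$ with $P(G\setminus C_i^*)\le4^{-i}$. Then, with probability at least $1-5e^{-a}$,*
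$$P(\hat C)\ge P(G)-51\tau.$$

*Proof.* We first bound every score from above. If $\phi$ takes values in $\{-1,0,1\}$ and $0<\lambda\le1/2$, then $e^{\lambda\phi-\lambda^2|\phi|}\le1+\lambda\phi$. Markov's inequality therefore gives
$$\Pr\Big[\hat P\phi-\lambda\hat P|\phi|>P\phi+\frac{s}{\lambda n}\Big]\le e^{-s}.$$
At level $i$, apply this with $\lambda=\lambda_i$ and $s=3ai^2$ to the at most $e^{2ai^2}$ functions $\phi=\mathbf 1_{C_i}-\mathbf 1_{C_{i-1}}$. The total failure probability is at most $\sum_i e^{-ai^2}\le2e^{-a}$. Summing along a chain shows that its score is at most
$$P(C_j)+3\tau\sum_{i\ge1}i^22^{-i}=P(C_j)+18\tau.\tag{1}$$

We next exhibit a chain with a high score. Let $p_i=\hat P(G\setminus C_i^*)$ and $g_i=\hat P(C_i^*\setminus G)$, so $p_0\le1$ and $g_0=0$. By the Chernoff bound,
$$\Pr[p_i>2\cdot4^{-i}]\le e^{-n4^{-i}/3}\le e^{-a(J-i+1)}.$$
By Hoeffding's inequality, $\Pr[\hat P(G)<P(G)-\tau]\le e^{-a}$. With probability at least $1-3e^{-a}$, none of these events occurs.

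Let $j$ be the first index with $g_j>4\cdot4^{-j}$, or $j=J$ if there is none. We have
$$\hat P(C_i^*\triangle C_{i-1}^*)\le p_i+g_i+p_{i-1}+g_{i-1}.$$
This is at most $30\cdot4^{-i}$ for $i<j$, and at most $g_j+30\cdot4^{-j}$ for $i=j$. Hence $(C_1^*,\dots,C_j^*)$ has score at least
$$\hat P(G)+g_j/2-p_j-30\tau.$$
If $g_j>4\cdot4^{-j}$, then $g_j/2-p_j\ge0$. Otherwise $j=J$ and $p_j\le2\tau$. In both cases the score is at least $P(G)-33\tau$. Combining this with (1) proves the lemma. ∎

We can now bound the label complexity.

**Theorem 2 (Upper bound on labels).** *For every class $\mathcal H$ and adversary $U$,*
$$n_\kappa(\varepsilon,\delta)=O\!\left(\frac{k\ln^2(K\kappa)+\ln(1/\delta)}{\varepsilon^2}\right),$$
*with an absolute implied constant.*

*Proof.* Let $\nu$ be the product of $Q$ and the uniform distribution on $\mathcal Y$. Then $P\le K\kappa\,\nu$. Take the least $J$ for which $\tau=4^{-J}\le\varepsilon/53$, and fix $h\in\mathcal H$ with $R(h)\le\eta+\tau$.

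Set $\beta_i=4^{-i}/(10K\kappa)$. Form $\mathcal C_i$ from $\lceil e^{\Lambda(\beta_i)}\ln(2^{i+1}/\delta)\rceil$ independent draws of the set in Theorem 1. This uses no labels. Except with probability $\delta/2$, every $\mathcal C_i$ contains a set $C_i^*$ with $P(G_h\setminus C_i^*)\le4^{-i}$.

Since $K\kappa\ge2$, we have $\Lambda(\beta_i)=O(i^2k\ln^2(K\kappa))$. Thus $|\mathcal C_i|\le e^{ai^2}$ for some $a\ge\ln(10/\delta)$ with $a=O(k\ln^2(K\kappa)+\ln(1/\delta))$. Take $n=\lceil a/\tau^2\rceil$. By Lemmas 1 and 2, with probability at least $1-\delta$,
$$R(f_{\hat C})\le1-P(\hat C)\le\eta+52\tau\le\eta+\varepsilon.\qquad∎$$

### 2.3 Finite unlabeled samples

We now replace $Q$ by a sample. Let $L$ be the VC dimension of the family $\{G_h:h\in\mathcal H\}$. It is finite for finite classes, and for semialgebraic families such as ReLU networks of fixed size under $\ell_2$ or $\ell_\infty$ attacks. Here we assume the usual measurability conditions of VC theory, which hold in particular when $\mathcal H$ is countable.

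**Theorem 3 (Finite unlabeled samples).** *If $L<\infty$, the guarantee of Theorem 2 is attained by a learner that is given, in place of $Q$, an independent sample from $Q$ of size*
$$O\!\left(\frac{K\kappa(L+1)}{\varepsilon}\,\ln^2\frac{K\kappa}{\varepsilon\delta}\right).$$

For $\kappa=1$, this is the distribution-free model of Attias et al. (2022). The number of labels does not depend on $L$. The proof is in Appendix B.

## 3 Constructing One-Sided Covers

In this section, we construct covers in an arbitrary finite graph $(V,E)$ with a probability measure $\nu$ on $V$. We are given a family $\mathcal G$ of independent sets that shatters at most $k$ edges. After deleting vertices of zero mass, we may assume that $\nu$ has full support. Appendix A deduces Theorem 1 from this case.

### 3.1 Algorithm overview

The algorithm uses two subroutines. The first sends each vertex to a random incident edge or to a symbol $\bot$. We call such a transition kernel $\rho$ a *routing*. An *orientation* $o$ selects one endpoint $o(e)$ of each edge. The probability that $v$ is not overruled on its edge is
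$$r(v)=1-\sum_{e\ni v:\ o(e)\ne v}\rho(v,e).\tag{2}$$

**Lemma 3 (Optimal routing).** *For any positive weights $u$ on $V$, there are a routing $\rho$ and a vector $q\in[0,1]^V$ such that $q(v)+q(v')\le1$ on every edge and, for every orientation,*
$$\sum_vu(v)\,r(v)=\sum_vu(v)\,q(v).$$

*Proof.* Consider the dual pair of linear programs
$$\min\Big\{\sum_vu(v)c(v):\ c\ge0,\ \ c(v)+c(v')\ge1\text{ for }\{v,v'\}\in E\Big\},$$
$$\max\Big\{\sum_ez_e:\ z\ge0,\ \ \sum_{e\ni v}z_e\le u(v)\text{ for }v\in V\Big\}.$$
Take optimal solutions $c$ and $z$. Since $u>0$, we have $c\le1$. Set $q=1-c$ and $\rho(v,e)=z_e/u(v)$ for $e\ni v$, and send the remaining probability to $\bot$. Every edge overrules exactly one endpoint. Hence
$$\sum_vu(v)(1-r(v))=\sum_ez_e=\sum_vu(v)c(v).\qquad∎$$

For two classes, these vectors $q$ are the correct-classification probabilities achievable by soft classifiers, and dual solutions describe optimal attacks (Bhagoji et al., 2021).

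The second subroutine learns an orientation. A *partial concept* is a map into $\{0,1,\star\}$. The VC dimension of a class of partial concepts is the largest size of a set on which every binary pattern occurs.

**Fact 1 (One-inclusion rule; Haussler et al., 1994; Alon et al., 2021).** *For a class of partial concepts of VC dimension at most $k$, there is a deterministic rule mapping any $s$ labeled points to a binary function, with the following guarantee. If the points are i.i.d. from a distribution on which some concept of the class is defined, and are labeled by that concept, then the expected error is at most $k/(s+1)$.*

Name the two endpoints of each edge $0$ and $1$. Each $G\in\mathcal G$ defines a partial concept on $E\cup\{\bot\}$. It maps an edge to its endpoint in $G$, or to $\star$ if there is none, and it maps $\bot$ to $0$. This class has VC dimension at most $k$.

> **Algorithm 1: Cover**
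>
> **Input:** graph $(V,E)$, family $\mathcal G$, measure $\nu$, accuracy $\beta$.
> **Output:** an independent set $C$.
>
> Set $T=\lceil32\ln(4/\beta)\rceil$ and $u_1=\nu$. For $t=1,\dots,T$:
>
> 1. Obtain $(\rho_t,q_t)$ from Lemma 3 with weights $u_t$.
> 2. Draw $8k$ vertices independently from $\nu$.
> 3. For each drawn vertex $v$, draw $e\sim\rho_t(v,\cdot)$. Label $e$ by its endpoint $v$, or by $0$ if $e=\bot$.
> 4. Apply the rule of Fact 1 to these examples to get an orientation, and define $r_t$ by (2).
> 5. Set $u_{t+1}(v)=u_t(v)\exp\big((r_t(v)-q_t(v))/4\big)$.
>
> Return $C=\{v:\sum_tq_t(v)>T/2\}$.

The output is independent because every $q_t$ satisfies the edge constraints.

### 3.2 Proof of correctness

**Lemma 4 (Covers in finite graphs).** *For every $G\in\mathcal G$, Algorithm 1 satisfies*
$$\Pr[\nu(G\setminus C)\le\beta]\ge e^{-\Lambda(\beta)}.$$

The proof analyzes a run that is guided by knowledge of $G$, and then bounds the cost of obtaining the guided draws by chance.

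*Proof.* We may assume $\nu(G)>\beta$. Define
$$B_1=\Big\{v\in V:\sum_t\big(r_t(v)-q_t(v)\big)\ge T/4\Big\},\qquad B_2=\Big\{v\in G:\sum_t\big(1-r_t(v)\big)\ge T/4\Big\}.$$
A vertex of $G$ outside both sets has $\sum_tq_t(v)>T/2$. Thus $G\setminus C\subseteq B_1\cup B_2$.

*The set $B_1$ is small in every run.* By Lemma 3, $r_t-q_t$ has mean zero under the normalized weights $u_t$, whatever orientation is learned. It takes values in $[-1,1]$, so Hoeffding's lemma gives $u_{t+1}(V)\le e^{1/32}u_t(V)$. On $B_1$ we have $u_{T+1}\ge e^{T/16}\nu$. Therefore
$$\nu(B_1)\le e^{-T/32}.$$

*The set $B_2$ is small in a guided run.* For $v\in G$, let
$$w_t(v)=\nu(v)\exp\Big(\sum_{s<t}\big(1-r_s(v)\big)\Big),\qquad\mu_t(v)=\frac{w_t(v)}{w_t(G)}.$$
The guided run draws from $\mu_t$ in step 2 and is otherwise unchanged. Given the past, its examples in round $t$ are i.i.d. and labeled by the partial concept of $G$. The quantity $\sum_v\mu_t(v)(1-r_t(v))$ is at most the error of the learned function on a fresh example. By Fact 1, its conditional expectation is at most $1/8$.

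Using $e^x\le1+(e-1)x$ on $[0,1]$, we get
$$\mathbb E[w_{t+1}(G)\mid\text{past}]\le\Big(1+\frac{e-1}{8}\Big)w_t(G)\le e^{7/32}w_t(G).$$
On $B_2$ we have $w_{T+1}\ge e^{T/4}\nu$, so $\mathbb E\,\nu(B_2)\le e^{-T/32}$. Hence the guided run has $\mathbb E\,\nu(G\setminus C)\le2e^{-T/32}\le\beta/2$. It achieves $\nu(G\setminus C)\le\beta$ with probability at least $1/2$.

*Removing the guidance.* Since $w_t(G)\ge\nu(G)>\beta$, we have $\mu_t(v)/\nu(v)\le e^T/\beta\le e^{2T}$. A run draws $8kT$ vertices. Every transcript is therefore at most $e^{16kT^2}$ times as likely in the guided run as in Algorithm 1. So Algorithm 1 succeeds with probability at least $\frac12e^{-16kT^2}\ge e^{-\Lambda(\beta)}$. ∎

### 3.3 Complexity analysis

One run solves $O(\log(1/\beta))$ linear programs. The learner makes exponentially many runs in $k$, so our guarantees concern sample size only.

The exponent $2$ in $\Lambda(\beta)$ cannot be lowered. Alon et al. (2021) construct partial classes of VC dimension one on $s$ points for which any family of total functions extending every member has size $s^{(\log s)^{1-o(1)}}$ or more. Such a class is a family of independent sets in a matching with $s$ edges. Take $\nu$ uniform and $\beta=1/(4s)$. Lemma 4 and a union bound over at most $3^s$ members give an extending family of size $O(se^{\Lambda(\beta)})$.

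## 4 Lower Bounds: Testing the Limits of Unlabeled Data

We now examine how tight the preceding bounds are. Proofs are in Appendix C.

### 4.1 Label complexity with a known distribution

**Theorem 4 (Lower bounds on labels).** *Suppose that $\mathcal H$ shatters $k\ge1$ edges, and let $\varepsilon,\delta<1/64$.*

1. *If $\kappa\ge2$, then $n_\kappa(\varepsilon,\delta)=\Omega((k+\ln(1/\delta))/\varepsilon^2)$.*
2. *If $\kappa=1$, then $n_1(\varepsilon,\delta)>k/(192\varepsilon)$.*

*For each $k$ and fixed $\delta$, there are binary problems with $\mathrm{RS}=k$ and $n_1=\Theta(k/\varepsilon^2)$, and others with $\mathrm{RS}=k$ and $n_1=\Theta(k/\varepsilon)$.*

**What is characterized?** For every $\kappa\ge1$, finitely many labels suffice at every accuracy if and only if $\mathrm{RS}<\infty$. For fixed $K$ and fixed $\kappa\ge2$, every class with $1\le\mathrm{RS}<\infty$ satisfies
$$n_\kappa(\varepsilon,\delta)=\Theta\!\left(\frac{\mathrm{RS}+\ln(1/\delta)}{\varepsilon^2}\right).$$

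**Why is an exactly known distribution different?** When $\kappa=1$, hard instances can differ only through their labels. An improper learner may then be correct on noisy examples that every hypothesis gets wrong. Attias et al. (2022) state a lower bound of order $\mathrm{RS}/\varepsilon^2$ for a known marginal. Our last example shows that, for improper learners, this holds in the worst case over classes but not for each class.

### 4.2 Label complexity with a fixed unlabeled budget

**Theorem 5 (Finite VC dimension is not enough).** *For every $d\ge1$, there is a binary problem on a countable domain with $\mathrm{RS}\le1$ and $\mathrm{VC}(\mathcal H)\le d+1$ that has the following property. For every $m$ and every learner using $m$ unlabeled points from $P_X$ and at most $d$ labeled examples, there is a $P$ under which $R(f)>\eta+1/200$ with probability at least $1/20$.*

**Does unlabeled data save labels?** For $m=0$, a finite part of this construction suffices. Every supervised learner then needs more than $d$ labels. Since that class is finite, Theorem 3 applies and uses $O(\ln(1/\delta)/\varepsilon^2)$ labels. Thus unlabeled data can save an arbitrarily large factor even when the goal is $\eta+\varepsilon$.

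## 5 Related Work

We restrict attention to the results and techniques nearest to ours.

**Sample complexity of robust learning.** Montasser et al. (2019) proved that VC classes are robustly learnable, and introduced robust shattering for their lower bound. Part 1 of Theorem 4 is their argument. Montasser et al. (2022) characterized supervised robust learning through the global one-inclusion graph. Bounds linear in the VC dimension are due to Montasser (2026) in the realizable case, and to Hanneke & Shaeiri (2026) in both the realizable and agnostic cases. Theorems 2 and 3 use unlabeled data to replace $\mathrm{VC}(\mathcal H)$ by $\mathrm{RS}$ in the agnostic bound $O((\mathrm{VC}(\mathcal H)+\log(1/\delta))/\varepsilon^2)$.

**Semi-supervised learning and partial concepts.** Attias et al. (2022) learn a partial class on inputs and use it to label the unlabeled data. Our partial class is defined on conflict edges. Alon et al. (2021) developed the theory of partial classes, and Zou (2026) obtained their optimal agnostic rate. These results would orient edges, but would not produce an independent set.

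**Conflict graphs and duality.** Matchings, vertex covers and optimal transport have been used to determine the best robust loss for a given distribution (Feige et al., 2015; Bhagoji et al., 2019; Pydi & Jog, 2020). Lemma 3 uses the polytope of soft classifiers and the primal-dual formulation of Bhagoji et al. (2021).

**Covers and boosting.** Building a cover without labels and then selecting from it goes back to Benedek & Itai (1991). Random covers that succeed for each fixed hypothesis appear in Beimel et al. (2013) and Hopkins et al. (2022). Our two weight updates are standard exponential weights (Freund & Schapire, 1997), and Lemma 2 adapts classical chaining. Theorem 5 follows Brukhim et al. (2022) in using finite groups without short coset cycles to keep a shattering dimension small.

## 6 Discussion

We have shown that the robust shattering dimension governs the label complexity of agnostic robust learning whenever the input distribution is known or the robust loss class has finite VC dimension. Three questions remain. We have not shown that the dependence on $K\kappa$ is optimal. For $\kappa=1$, we do not determine where a given class lies between the rates $\mathrm{RS}/\varepsilon$ and $\mathrm{RS}/\varepsilon^2$. Finally, it would be useful to obtain the same label bound from a small number of calls to a robust training procedure.

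## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- Attias, I., Hanneke, S., and Mansour, Y. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS, 2022.
- Beimel, A., Nissim, K., and Stemmer, U. Characterizing the sample complexity of private learners. ITCS, 2013.
- Benedek, G. and Itai, A. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Bhagoji, A. N., Cullina, D., Sehwag, V., and Mittal, P. Lower bounds on cross-entropy loss in the presence of test-time adversaries. ICML, 2021.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
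- Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. FOCS, 2022.
- Carmon, Y., Raghunathan, A., Schmidt, L., Liang, P., and Duchi, J. Unlabeled data improves adversarial robustness. NeurIPS, 2019.
- Feige, U., Mansour, Y., and Schapire, R. Learning and inference in the presence of corrupted inputs. COLT, 2015.
- Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Realizable learning is all you need. COLT, 2022.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
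- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning: A generic minimax optimal learner and characterization. NeurIPS, 2022.
- Otto, M. Highly acyclic groups, hypergraph covers, and the guarded fragment. *Journal of the ACM*, 2012.
- Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Madry, A. Adversarially robust generalization requires more data. NeurIPS, 2018.
- Zou, L.-Y. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A Proof of Theorem 1

**Finite classes.** Let $\mathcal H'\subseteq\mathcal H$ be finite. Partition $\mathcal X$ into finitely many measurable cells according to the values of $\mathbf 1[(x,y)\in G_h]$ for $h\in\mathcal H'$ and $y\in\mathcal Y$. The *quotient graph* has a vertex $(A,y)$ for each cell $A$ and label $y$. Two vertices are adjacent if they contain adjacent labeled points.

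Each $G_h$ with $h\in\mathcal H'$ is a union of quotient vertices and is independent in the quotient. Independent sets of the quotient lift to measurable independent sets of the conflict graph.

Membership in $G_h$ is constant on each quotient vertex. So shattered quotient edges lift to shattered conflict edges, by choosing one adjacent pair for each edge. Lemma 4 therefore gives a random independent set $C$ with $\Pr[\nu(G_h\setminus C)\le\beta]\ge e^{-\Lambda(\beta)}$ for every $h\in\mathcal H'$.

**General classes.** Let $\mathcal F$ consist of the finite convex combinations of indicators of measurable independent sets. Let $\overline{\mathcal F}$ be its closure in the separable Hilbert space $L^2(\nu)$. This set is bounded, closed and convex, so it is compact and metrizable in the weak topology. Each set
$$F_h=\Big\{q\in\overline{\mathcal F}:\int_{G_h}(1-q)\,d\nu\le\beta\Big\}$$
is weakly closed.

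The Borel probability measures $\pi$ on $\overline{\mathcal F}$ form a compact space. By the portmanteau theorem, each condition $\pi(F_h)\ge e^{-\Lambda(\beta)}$ defines a closed subset of it. The finite case shows that any finitely many of these conditions can be met together. Hence some $\pi$ meets all of them.

Choose a sequence $q_1,q_2,\dots$ in $\mathcal F$ that is norm dense in $\overline{\mathcal F}$. Draw $q\sim\pi$, take the first $i$ with $\|q_i-q\|_2\le\beta$, and output $C=\{q_i>1/2\}$. The choice of $i$ is measurable because closed balls are weakly closed. The set $C$ is independent because $q_i(v)+q_i(v')\le1$ on every edge. If $q\in F_h$, then
$$\nu(G_h\setminus C)\le2\int_{G_h}(1-q_i)\,d\nu\le4\beta.\qquad∎$$

## B Proof of Theorem 3

The empirical distribution cannot simply stand in for $Q$, since the conflict graph on a sample may miss the relevant edges. We use a minimax argument instead. Write $\nu_Q$ for the product of $Q$ with uniform labels.

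**Lemma 5 (Covers from samples).** *Let $\mathcal H'\subseteq\mathcal H$ have finite size $M$, and let $\beta\in(0,1/2]$. There is a randomized rule that maps $s=\lceil(1+\ln M)/\beta\rceil$ independent points from $Q$ to a list $\mathcal C$ of at most $\lceil e^{\Lambda(\beta)}\ln(1/\beta)\rceil$ measurable independent sets, such that for every $Q$ and every $h\in\mathcal H'$,*
$$\mathbb E\min_{C\in\mathcal C}\nu_Q(G_h\setminus C)\le5\beta.$$

*Proof.* Work in the quotient graph of $\mathcal H'$, and replace each sampled point by its cell. There are then finitely many deterministic rules, and losses lie in $[0,1]$. By the minimax theorem, it suffices to achieve average loss $5\beta$ against each finitely supported prior on pairs $(Q,h)$.

Fix such a prior, and let $X_1,\dots,X_s$ be the sample. The chain rule for mutual information gives
$$\sum_{t=0}^{s-1}I(h;X_{t+1}\mid X_1,\dots,X_t)\le\ln M.$$
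Choose $t$ for which the summand is at most $\beta$. Let $Q'$ be the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$. Let $Q'_h$ be its law when we also condition on $h$. Then $\mathbb E\,\mathrm{KL}(Q'_h\|Q')\le\beta$.

Form the list from independent runs of Algorithm 1 with measure $\nu_{Q'}$. Let $C$ minimize $\nu_{Q'}(G_h\setminus C)$ over the list. By Lemma 4, this minimum exceeds $\beta$ with probability at most $\beta$. Hence $\mathbb E\,\nu_{Q'}(G_h\setminus C)\le2\beta$.

The set $C$ depends only on $X_1,\dots,X_t$, on $h$, and on independent coins. Given these, the mean of $Q$ is $Q'_h$. For any function $\phi$ with values in $[0,1]$, the Donsker–Varadhan inequality gives
$$Q'_h\phi\le\mathrm{KL}(Q'_h\|Q')+\ln Q'e^{\phi}\le\mathrm{KL}(Q'_h\|Q')+(e-1)Q'\phi.$$
Take $\phi(A)$ to be the fraction of labels $y$ with $(A,y)\in G_h\setminus C$. We obtain
$$\mathbb E\,\nu_Q(G_h\setminus C)\le\beta+2(e-1)\beta\le5\beta.\qquad∎$$

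*Proof of Theorem 3.* Take $J$, $\tau$, $\beta_i$ and $h$ as in the proof of Theorem 2. Put $\gamma=\tau/(K\kappa)$ and $\ell=\ln(K\kappa/(\varepsilon\delta))$.

We first pass to a finite class. Draw $O((L+1)\ell/\gamma)$ unlabeled points and attach uniform labels, which gives a sample from $\nu_Q$. Let $\mathcal H'$ contain one hypothesis $g$ for each trace of $G_g$ on this sample. By Sauer's lemma, $\ln|\mathcal H'|=O((L+1)\ell)$.

The family $\{G_h\setminus G_g:g\in\mathcal H\}$ has VC dimension at most $L$. By the $\varepsilon$-net theorem (Blumer et al., 1989), a sample of this size meets every member of mass greater than $\gamma$, except with probability $\delta/4$. On that event, the representative $h'\in\mathcal H'$ of $h$ satisfies $\nu_Q(G_h\setminus G_{h'})\le\gamma$. Thus $R(h')\le\eta+2\tau$.

For each $i\le J$, apply Lemma 5 with accuracy $\beta_i$ to $\lceil\log_2(2^{i+2}/\delta)\rceil$ fresh samples. Let $\mathcal C_i$ be the union of the resulting lists. By Markov's inequality, each application has probability at least $1/2$ of producing a set $C$ with
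$$P(G_{h'}\setminus C)\le10K\kappa\beta_i=4^{-i}.$$
So all $J$ lists contain such a set, except with probability $\delta/4$.

As before, $|\mathcal C_i|\le e^{ai^2}$ with $a\ge\ln(10/\delta)$ and $a=O(k\ln^2(K\kappa)+\ln(1/\delta))$. Lemma 2 gives robust error at most $\eta+53\tau\le\eta+\varepsilon$, with total failure probability at most $\delta$.

Each level uses $O(\ell)$ samples of size $O((L+1)\ell/\beta_i)$. Since $\sum_i1/\beta_i=O(K\kappa/\varepsilon)$, the number of unlabeled points is as claimed. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

Let the shattered edges be $\{(x_i,y_i),(x_i',y_i')\}$ for $i\le k$, and choose $\tilde x_i\in U(x_i)\cap U(x_i')$.

**Part 1.** Let $D$ be a distribution on $[k]\times\{0,1\}$ with uniform first marginal. Obtain $P$ by mapping $(i,0)$ to $(x_i,y_i)$ and $(i,1)$ to $(x_i',y_i')$. If $Q$ is the uniform mixture of the $2k$ inputs, then $P_X\le2Q$.

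By shattering, $\eta$ is at most the Bayes error of $D$. Given $f$, predict $0$ at $i$ exactly when $f(\tilde x_i)=y_i$. The error of this prediction under $D$ is at most $R(f)$. So a robust learner gives an ordinary agnostic learner for all binary functions on $k$ uniform points.

That task needs $\Omega(k/\varepsilon^2)$ examples, and already on one point it needs $\Omega(\ln(1/\delta)/\varepsilon^2)$ (Anthony & Bartlett, 1999, Theorem 5.2 and its proof). Apply the reduction once with all $k$ edges and once with a single edge.

**Part 2.** Put $\Delta=16\varepsilon$, and measure mass in units of $1/(2k)$. Draw independent bits $\omega_i$ with $\Pr[\omega_i=1]=1/4$. Component $i$ of $P$ puts mass $1+\Delta$ on $(x_i,y_i)$ and mass $1-\Delta$ on $(x_i',y_i')$. If $\omega_i=1$, move mass $4\Delta$ from $(x_i,y_i)$ to $(x_i,y_i')$. The input marginal does not depend on $\omega$.

By shattering, one hypothesis attains the benchmark below on all components at once. The other two columns bound from above the mass on which $f$ is robustly correct.

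| | Benchmark | $f(\tilde x_i)=y_i$ | $f(\tilde x_i)\ne y_i$ |
|---|---|---|---|
| $\omega_i=0$ | $1+\Delta$ | $1+\Delta$ | $1-\Delta$ |
| $\omega_i=1$ | $1-\Delta$ | $1-3\Delta$ | $1+3\Delta$ |

Let $W$ be $1/(2k)$ times the sum over $i$ of the benchmark minus the entry for $f$. Then $W\le R(f)-\eta$ and $W\le\Delta$.

The benchmark has mean $1+\Delta/2$. If $f$ is independent of $\omega_i$, its entry has mean $1$. Couple the actual sample with the sample in which no label of component $i$ is changed. The latter is independent of $\omega_i$. The two differ with probability at most $\frac14\cdot\frac{4\Delta n}{2k}$, which is at most $1/24$ when $n\le k/(192\varepsilon)$. When they differ, the entry changes by at most $6\Delta$.

So the expected shortfall on each component is at least $\Delta/4$, and $\mathbb EW\ge\Delta/8$. It follows that $\Pr[W>\varepsilon]\ge1/16>\delta$. The learner therefore fails for some $\omega$.

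**Both rates occur.** With $U(x)=\{x\}$ and all binary functions on $k$ points, the bound cited in Part 1 gives $n_1=\Omega(k/\varepsilon^2)$. Theorem 2 matches it.

For the other rate, take $k$ disjoint triples $\{a_i,b_i,c_i\}$ with
$$U(a_i)=\{a_i,c_i\},\qquad U(b_i)=\{b_i,c_i\},\qquad U(c_i)=\{a_i,b_i,c_i\}.$$
Let $\mathcal H$ consist of all $h$ with $h(a_i)=+$ and $h(b_i)=-$ for every $i$. Each $G_h$ contains exactly one of $(a_i,+)$ and $(b_i,-)$ for each $i$, and nothing else. Hence $\mathrm{RS}=k$.

Fix a triple. Let $A,A',B,B'$ be the masses of $(a_i,+),(a_i,-),(b_i,-),(b_i,+)$. Put $s=A'+B'$ and
$$\theta=P_X(a_i)-P_X(b_i)-\tfrac32(A'-B').$$
Replacing $A'$ and $B'$ by empirical frequencies gives an estimate with $\mathbb E(\hat\theta-\theta)^2\le9s/(4n)$. Label the whole triple $+$ if $\hat\theta\ge0$, and $-$ otherwise.

The best hypothesis is robustly correct on mass $\max\{A,B\}$. The two constant labelings are robustly correct on mass at least $A+B'$ and $B+A'$. Their shortfalls are at most $(-\theta-s/2)_+$ and $(\theta-s/2)_+$, respectively. For $s>0$, the learner's shortfall is therefore at most
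$$\big(|\hat\theta-\theta|-s/2\big)_+\le\frac{(\hat\theta-\theta)^2}{2s},$$
which has mean at most $9/(8n)$. For $s=0$ there is no shortfall. Summing over the triples and applying Markov's inequality gives $n_1\le\lceil9k/(8\varepsilon\delta)\rceil$. Part 2 matches this for fixed $\delta$. ∎

### C.2 Proof of Theorem 5

We use the following special case of the existence of finite groups with no coset cycles of length at most four.

**Fact 2 (Otto, 2012).** *For every $N$, there is a finite group $\Gamma$ generated by involutions $s_1,\dots,s_N$ such that the subgroups $\Gamma_t=\langle s_j:j\ne t\rangle$ have two properties:*

1. *$s_t\notin\Gamma_t$ for every $t$.*
2. *For $t\ne t'$, no two distinct left cosets of $\Gamma_t$ both meet each of two distinct left cosets of $\Gamma_{t'}$.*

**Construction.** Take disjoint copies of these groups, one for each positive multiple $N$ of $d$. The *main points* are the pairs $x=(t,\gamma\Gamma_t)$. Such a point has *type* $t$ and *block* $i(x)=t\bmod d$. Let $\sigma_\gamma=\{(t,\gamma\Gamma_t):t\le N\}$.

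The points $(t,\gamma\Gamma_t)$ and $(t,\gamma s_t\Gamma_t)$ are called *opposite*. They are distinct by the first property. Assign signs $y(x)$ to the main points, and call $(\gamma,t)$ *mixed* if its two opposite points have different signs. By averaging over random signs, we can make at least half of the pairs $(\gamma,t)$ mixed for every $N$.

Add anchors $a_+$ and $a_-$, a point $c_{xx'}$ for each opposite pair with different signs, and points $w_{\gamma,+}$ and $w_{\gamma,-}$ for every $\gamma$. Define
$$U(a_y)=\{a_y\}\cup\{\text{main points of sign }y\},$$
$$U(x)=\{x\}\cup\{c_{xx'}:x'\text{ is opposite to }x,\ y(x')\ne y(x)\}\cup\{w_{\gamma,y(x)}:x\notin\sigma_\gamma\}.$$
At the points $c$ and $w$, let $U$ be the whole domain.

For each $\gamma$ and each $b\in\{\pm\}^d$, let $h_{\gamma,b}$ take the value $y$ at $a_y$, the value $y(x)$ at a main point $x$, and the value $b_{i(x)}$ at $c_{xx'}$. At $w_{\gamma',y}$ it takes the value $y$ if $\gamma'\ne\gamma$, and $-y$ if $\gamma'=\gamma$.

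**Dimensions.** A shattered set of points contains no anchor or main point, at most one point $c$ per block, and at most one point $w$. Hence $\mathrm{VC}(\mathcal H)\le d+1$.

The set $G_{h_{\gamma,b}}$ consists of the two examples $(a_y,y)$ and some of the examples $(x,y(x))$ with $x\in\sigma_\gamma$. It includes all those with $y(x)=b_{i(x)}$. Among examples of these forms, only opposite main points conflict.

Suppose that two edges $\{x,x'\}$ and $\{v,v'\}$ were shattered. Then each of $x,x'$ would share some $\sigma_\gamma$ with each of $v,v'$. If their types were equal, this would give $x=v=x'$, which is impossible. If their types differed, it would violate the second property. Hence $\mathrm{RS}\le1$.

**Hard distributions.** Fix $N\ge m$, and draw $\gamma$ and $b$ uniformly. Put mass $2/5$ on each $(a_y,y)$, and mass $1/(5N)$ on $(x,b_{i(x)})$ for each $x\in\sigma_\gamma$. For the learner's output $f$, define
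$$W=\frac1{5N}\,\big|\{x\in\sigma_\gamma:\ y(x)=b_{i(x)},\ (x,y(x))\notin G_f\}\big|\le\frac15.$$
If $f$ fails on an anchor, then $R(f)-\eta\ge2/5-1/5\ge W$. Otherwise $f(x)=y(x)$ at every main point, so $f$ errs on every example with $y(x)\ne b_{i(x)}$. Comparing with $h_{\gamma,b}$ again gives $R(f)-\eta\ge W$.

Fix a type $t$. With probability at least $1-\frac m{5N}-\frac15\ge\frac35$, no unlabeled point has type $t$ and no labeled point lies in its block. This event is independent of $(\gamma,b)$. On it, the learner's input is unchanged if we replace $\gamma$ by $\gamma s_t$, or flip the coordinate of $b$ for that block.

If $(\gamma,t)$ is mixed, its two opposite examples conflict, so $f$ fails on at least one of them. Type $t$ then contributes to $W$ in at least one of these four equally likely configurations. Averaging over $t$ gives
$$\mathbb EW\ge\frac15\cdot\frac35\cdot\frac12\cdot\frac14=\frac3{200}.$$
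Since $W\le1/5$, we get $\Pr[W>1/200]\ge1/20$. The same bound holds for some fixed $(\gamma,b)$. When $m=0$, only the group with $N=d$ is needed, and the domain can be taken finite. ∎
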